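\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\acts}{\rightsquigarrow}

\begin{document}

\title{Stationary Blackwell-Nash Solvability of Discrete and Continuous Time Stochastic Game Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite $N$-player discounted stochastic games in discrete and continuous time. Two-player single controller additive reward (SC-AR) games are known to have a stationary deterministic Blackwell-Nash equilibrium (BNE). We replace this sufficient condition by a necessary and sufficient one. Fix a transition law, and mark as additive any set of state-player pairs at which the player's action enters the transition law additively. Allow all rewards that are additive in the same sense at the marked pairs. We define, by linear algebra, when one decision depends on another. A stationary deterministic BNE exists for all allowed rewards if and only if no two decisions of different players depend on each other. A stationary, possibly randomized, BNE exists for all allowed rewards if and only if any two such decisions are inert. An inert decision only shifts probability among stationary distributions that no player controls, and its best shifts do not depend on the other players' actions. Both conditions can be checked in polynomial time from a rational transition table, and no ergodicity assumption is made. We deduce existence for some irreducible games in which every player controls transitions. For each two-player single controller law, with arbitrary rewards for the controller, we also find exactly the states where additivity is needed.
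\end{abstract}

\section{Introduction}
A finite Markov decision process (MDP) has a stationary deterministic policy that is optimal at all sufficiently large discount factors \cite{Blackwell}. The corresponding notion for games is the Blackwell-Nash equilibrium (BNE). A finite stochastic game has a stationary equilibrium at each discount factor \cite{Fink}, but it may have no stationary BNE. Singh, Hemachandra and Rao \cite{SHR} proved that a stationary deterministic BNE exists in two-player single controller additive reward (SC-AR) games. Singh and Hemachandra \cite{SH} extended this theorem to continuous time, and gave a single controller game with non-additive rewards that has no stationary BNE. Both papers also give conditions under which an equilibrium already in hand is a BNE. Later, Cavounidis et al.\ \cite{CGHST} studied Blackwell equilibria of repeated games, where existence is immediate. Gaubert et al.\ \cite{GGK} and Allamigeon et al.\ \cite{AGGK} bounded the Blackwell threshold of zero sum perfect information games. For general sum games, deterministic stationary equilibria can fail to exist under additive rewards and transitions \cite{RTV} and under perfect information \cite{ZGL}. A structure that has a pure equilibrium for all payoffs is called Nash-solvable in the work of Gurvich and coauthors; see, e.g., \cite{GN}. We know of no earlier characterization of the structures that guarantee a stationary BNE.

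This paper gives such a characterization, for any number of players (Theorems \ref{main} and \ref{cont}). A \emph{form} consists of a transition law and a set, possibly empty, of state-player pairs at which the player's action enters additively into both his reward and the transitions. We determine which forms have a stationary BNE for all rewards, and which have a stationary deterministic BNE for all rewards. The SC-AR theorems of \cite{SHR,SH} are special cases of the sufficiency part, which also covers some irreducible games with $N$ controllers. The necessity part gives a game without a stationary BNE on \emph{every} form that violates our condition.

For sufficiency we solve the strong components of a dependence graph one after another. This scheme is due to Koller and Milch \cite{KM} for influence diagrams, and is related to state recursion in directional games \cite{IRS}. Most of our work concerns necessity. The difficulty is that a fixed penalty need not deter a patient player from an action that changes the recurrent class. Hence a counterexample on a few actions does not automatically extend to the whole form. Besides standard MDP theory, we use potential-based reward shaping \cite{NHR}, and the observation from \cite{CGHST} that indifference on an interval of discount factors extends to all discount factors.

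The paper is organized as follows. Section \ref{DT} states and proves the characterization in discrete time and gives its consequences. Section \ref{CT} treats continuous time, and Section \ref{Concl} concludes.

\section{Discrete time stochastic games}\label{DT}
A game with players $1,\dots,N$ has the following data.
\begin{enumerate}
\item[(i)] A finite state space $S$.
\item[(ii)] Finite nonempty action sets $A^i(s)$. We put $A(s)=\prod_iA^i(s)$ and $A^{-i}(s)=\prod_{j\ne i}A^j(s)$.
\item[(iii)] Rewards $r^i(s,a)$, for $a\in A(s)$.
\item[(iv)] A transition law $p$, where the row vector $p(s,a)$ is the distribution of the next state.
\end{enumerate}
Let $e_s$ be the $s$th unit column vector, and put $q(s,a)=p(s,a)-e_s^T$. Functions of actions are extended multilinearly to mixed actions. A stationary profile $f=(f^1,\dots,f^N)$ gives a transition matrix $P(f)$, the matrix $Q(f)=P(f)-I$, and reward vectors $r^i(f)$. The letter $\pi$ always denotes a stationary deterministic profile. For a vector $h$, let $\osc h=\max h-\min h$.

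For a discount factor $\beta\in(0,1)$ put $\rho=(1-\beta)/\beta$ and
\[
G(f)=(\rho I-Q(f))^{-1}=\sum_{k\ge0}\beta^{k+1}P(f)^k,\qquad v^i(f)=G(f)r^i(f).
\]
Thus $v^i(f)$ is $\beta$ times the expected discounted reward. The matrix $\rho G(f)$ is stochastic, and its entries are rational functions of $\rho$. As in \cite{SH}, an equilibrium is required to be a Nash equilibrium from every initial state. By the optimality equations for MDPs \cite{Puterman}, $f$ is an equilibrium if and only if, for each $(s,i)$, the mixed action $f^i(s)$ is supported on the maximizers of
\begin{equation}\label{opt}
b\longmapsto r^i(s,b,f^{-i}(s))+q(s,b,f^{-i}(s))\,v^i(f),\qquad b\in A^i(s).
\end{equation}

\begin{definition}[\cite{SHR}]
A stationary profile is a \emph{BNE} if it is an equilibrium for all $\beta$ sufficiently close to $1$, that is, for all sufficiently small $\rho>0$.
\end{definition}

\subsection{Some preliminary results and notations}
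A \emph{node} is a pair $n=(s,i)$ with $|A^i(s)|\ge2$. Its state is $s$ and its owner is $i$. A function on $A(s)$ is \emph{separable for $i$} if it is the sum of a function of $a^i$ and a function of $a^{-i}$.

\begin{definition}\label{form}
A \emph{form} $\F$ consists of states, action sets, a transition law, and a partition of the nodes into \emph{additive} and \emph{free} nodes, such that $p(s,\cdot)$ is separable for $i$ at each additive node $(s,i)$. Rewards are \emph{admissible} if $r^i(s,\cdot)$ is separable for $i$ at each additive node $(s,i)$. The form is \emph{solvable} if every choice of admissible rewards gives a game with a stationary BNE.
\end{definition}

Every transition law is a form with all nodes free, and then all rewards are admissible. SC-AR games arise when $N=2$, $p$ does not depend on $a^1$, the nodes of player 1 are additive, and those of player 2 are free.

For a node $n=(s,i)$ define two spaces of row vectors,
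\begin{align*}
D(n)&=\operatorname{span}\{p(s,b,c)-p(s,b',c):\ b,b'\in A^i(s),\ c\in A^{-i}(s)\},\\
W(n)&=\operatorname{span}\{dP(\pi_1)\cdots P(\pi_k):\ d\in D(n),\ k\ge0,\ \pi_1,\dots,\pi_k\text{ arbitrary}\}.
\end{align*}

\begin{definition}\label{dep}
A node $n$ \emph{influences} a state $t$ if $w(t)\neq0$ for some $w\in W(n)$. It \emph{depends on} a node $m\ne n$ if it influences the state of $m$, or if $n$ is free and has the same state as $m$. A \emph{conflict} is a pair of nodes with different owners, each of which depends on the other.
\end{definition}

So $n$ influences $t$ when the choice at $n$ can change the probability of being in $t$ at some later stage. The best choice at $n$ may then depend on how $t$ is played.

\begin{definition}\label{inert}
A node $n=(s,i)$ is \emph{terminal} if $dQ(\pi)=0$ for all $d\in D(n)$ and all $\pi$. It is \emph{inert} if it is terminal and, for every $h\in\mathbb R^S$, the set $\operatorname{argmax}_{b\in A^i(s)}p(s,b,c)h$ is the same for all $c\in A^{-i}(s)$.
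\end{definition}

A node with $D(n)=0$ is inert. Call a state $s$ \emph{controlled} if $p(s,\cdot)$ is not constant. Let $Z$ be the largest set of uncontrolled states that is closed under the transitions.

\begin{lemma}\label{basic}
Let $n=(s,i)$ be a node.
\begin{enumerate}
\item[(i)] Fix any $\pi$. Then $W(n)$ is the smallest subspace that contains $D(n)$, is invariant under $Q(\pi)$, and contains $D(m)$ whenever one of its vectors is nonzero at the state of $m$. If $n$ influences the state of $m$, then $W(m)\subseteq W(n)$.
\item[(ii)] If $n$ is terminal, then $W(n)=D(n)$. Each $d\in D(n)$ is then supported in $Z$, vanishes at $s$, and satisfies $dG(f)=d/\rho$ for all $f$.
\item[(iii)] Suppose $f$ and $f'$ agree at $n$ and at all nodes on which $n$ depends. Then their functions \eqref{opt} at $n$ differ by a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\[
wQ(\pi')-wQ(\pi'')=\sum_u w(u)\big(p(u,\pi'(u))-p(u,\pi''(u))\big).
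\]
The difference in the $u$th term is a sum of vectors from the spaces $D(m)$ with $m$ at $u$. So a subspace with the stated properties is invariant under every $Q(\pi')$, and contains $W(n)$. Conversely, take $\pi',\pi''$ that differ only at $m$. This shows that $W(n)$ contains $D(m)$, and hence $W(m)$, if $n$ influences the state of $m$.

(ii) The equalities $W(n)=D(n)$ and $dG(f)=d/\rho$ follow from $dQ(f)=0$. If $d(u)\ne0$, the displayed identity for profiles that differ only at $u$ shows that $u$ is uncontrolled. An invariant row vector of $P(\pi)$ is a linear combination of the stationary distributions of its recurrent classes. So the support of $d$ is closed, and lies in $Z$. If $d\neq0$, then $s$ is controlled, so $d(s)=0$.

(iii) The differences in immediate reward between actions at $n$ are the same for $f$ and $f'$. So are the differences $d\in D(n)$ of transition vectors. This holds by separability if $n$ is additive, and because $f(s)=f'(s)$ if $n$ is free. Moreover,
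\[
d\big(v^i(f)-v^i(f')\big)=dG(f)\big[r^i(f)-r^i(f')+(Q(f)-Q(f'))v^i(f')\big].
\]
The space $W(n)$ is invariant under $Q(f)$ and hence under $G(f)$, so $dG(f)\in W(n)$. The bracket vanishes at every state that $n$ influences. So the right side is zero.
\end{proof}

We shall use three more facts. First, for every $h\in\mathbb R^S$,
\begin{equation}\label{compare}
v^i(f)-h=G(f)\big[r^i(f)+Q(f)h-\rho h\big].
\end{equation}

Second, $G(f)Q(f)h=\rho G(f)h-h$. So the two rewards
\begin{equation}\label{shape}
r^i(s,a)+\rho h(s)\qquad\text{and}\qquad r^i(s,a)+q(s,a)h
\end{equation}
have values that differ by $h$ under every profile, and they give the same best responses. This is reward shaping \cite{NHR}. The second reward does not involve $\rho$, and it is admissible if $r^i$ is. In counterexamples we compute with rewards of the first kind, and the actual game has the corresponding rewards of the second kind.

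Third, suppose two profiles have matrices $Q$ and $Q'=Q+e_ud$, with resolvents $G$ and $G'$. From $G'-G=Ge_udG'=G'e_udG$ we get, with $\lambda=1+dG'e_u$,
\begin{equation}\label{rankone}
G'e_u=\lambda Ge_u,\qquad dG'=\lambda\,dG,\qquad G'=G+\lambda\,Ge_u\,dG.
\end{equation}
Here $\lambda>0$ for every $\rho$, since $G$ and $G'$ have positive diagonals.

\subsection{Blackwell-Nash equilibrium in discrete time stochastic games}
Consider the following conditions on a form.

\medskip
\noindent\textbf{B1}. Both nodes of every conflict are inert.

\noindent\textbf{B2}. There is no conflict.

\begin{theorem}\label{main}
Let $\F$ be a finite $N$-player form in the sense of Definition \ref{form}.
\begin{enumerate}
\item[(a)] A stationary BNE exists for all admissible rewards if and only if \textbf{B1} holds.
\item[(b)] A stationary deterministic BNE exists for all admissible rewards if and only if \textbf{B2} holds. Condition \textbf{B2} is also equivalent to the existence of a stationary deterministic equilibrium for all admissible rewards and each $\beta\in(0,1)$.
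\item[(c)] If $p$ is given as a table of rational numbers, then \textbf{B1} and \textbf{B2} can be checked in polynomial time.
\end{enumerate}
\end{theorem}

In an SC-AR form the nodes of player 1 depend on no node, so \textbf{B2} holds. The next example shows the role of inert nodes.

\begin{example}
Let $S=\{1,2,3\}$, where states 2 and 3 are absorbing and have no nodes. At state 1 two players have free nodes with two actions each, and $p(1,a)=\frac12\big(1,\theta(a),1-\theta(a)\big)$. The two nodes form a conflict, and both are terminal. Consider
\[
\theta=\begin{pmatrix}0&1/4\\1/4&1\end{pmatrix}\qquad\text{and}\qquad\theta=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The first matrix is strictly increasing in each action, so both nodes are inert. A stationary BNE then exists for all rewards, although both players control the transitions and nothing is additive. For the second matrix the nodes are not inert, and some rewards admit no stationary BNE.
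\end{example}

\subsubsection{Sufficiency of the conditions}
Form the directed graph on the nodes with an arc $n\to m$ when $n$ depends on $m$. Call this arc \emph{dynamic} if $n$ influences the state of $m$.

\begin{lemma}\label{components}
Under \textbf{B1}, each strong component either has a single owner or consists of inert free nodes at one state.
\end{lemma}

\begin{proof}
Let $C$ be a component with at least two nodes, and let $K$ be the set of tails of dynamic arcs inside $C$. If $K$ is empty, the nodes of $C$ are free and share a state. They are pairwise in conflict, so they are inert.

Suppose $K$ is nonempty. Along a path that starts with a dynamic arc, the first node influences the state of every later node, by Lemma \ref{basic}(i). So each $k\in K$ influences the state of every node of $C$, including its own. By Lemma \ref{basic}(ii), $k$ is not terminal. Any two nodes of $K$ depend on each other, so they have the same owner by \textbf{B1}. If $C\neq K$, there is an arc $l\to k$ with $l\in C\setminus K$ and $k\in K$. It is not dynamic, so $l$ and $k$ share a state and have different owners. Since also $k\to l$, this contradicts \textbf{B1}.
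\end{proof}

\begin{proposition}\label{suff}
Under \textbf{B1}, every game with admissible rewards has a stationary BNE. Under \textbf{B2}, it has a stationary deterministic BNE, and a stationary deterministic equilibrium for each $\beta\in(0,1)$.
\end{proposition}

\begin{proof}
Order the components so that every arc leaving a component goes to an earlier one. Start from any deterministic profile $f$. We treat the components $C$ in order, changing $f$ only on $C$, so that the nodes of $C$ use only maximizers of \eqref{opt} for all small $\rho$. By Lemma \ref{basic}(iii), later steps preserve this property. So the final profile is a BNE.

\noindent\textbf{Case I:} $C$ has a single owner $i$. Fix the play at all nodes outside $C$. Player $i$ then faces a finite MDP, and on $C$ we use a deterministic Blackwell optimal policy of this MDP \cite{Blackwell}.

\noindent\textbf{Case II:} $C$ consists of inert nodes at a state $s$. For $(s,i)\in C$ put $h^i=r^i(f)$. By Lemma \ref{basic}(ii), for every $f'$ that differs from $f$ only at $s$, the function \eqref{opt} equals, up to a constant,
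\[
b\longmapsto r^i(s,b,f'^{-i}(s))+\rho^{-1}p(s,b,f'^{-i}(s))h^i.
\]
The set $B^i$ of maximizers of $p(s,b,c)h^i$ is the same for all pure $c$, and hence for all mixed $c$. Consider the one-shot game with rewards $r^i(s,\cdot)$ in which the owners of $C$ are restricted to the sets $B^i$ and the other players follow $f(s)$. On $C$ we use a mixed Nash equilibrium of this game. The actions it uses maximize the displayed function over $B^i$ for all $\rho$, and over $A^i(s)$ for small $\rho$.

Under \textbf{B2} only Case I is needed, and the profile is deterministic. For a fixed $\beta$, use a deterministic $\beta$-optimal policy in Case I.
\end{proof}

\subsubsection{Necessity: two free nodes at one state}
\begin{proposition}\label{static}
If a state $s$ has at least two free nodes, and one of them is not inert, then $\F$ is not solvable.
\end{proposition}

\begin{proof}
\textbf{Case I:} Some free node at $s$, say $(s,1)$, is not terminal. Let $(s,2)$ be another free node. There are $d=p(s,b',c)-p(s,b,c)$ and $\pi$ with $dQ(\pi)\ne0$. Replace $\pi(s)$ by $(b,c)$ or by $(b',c)$. If $d(s)=0$, this does not change $dQ(\pi)$. Otherwise the two results differ by $d(s)d\neq0$, so one of them is nonzero. Exchanging $b$ and $b'$ if necessary, we may assume that $\pi(s)=(b,c)$.

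Label $b,b'$ as $0,1$. At $(s,2)$ label the action of $\pi$ as $0$ and some other action as $1$. Call these actions and all actions of $\pi$ \emph{allowed}. Let $Q_{xy}$ and $G_{xy}$ belong to the allowed profile in which players 1 and 2 use action $1$ at $s$ with probabilities $x$ and $y$. Let $d_y$ be the row $s$ of $Q_{1y}-Q_{0y}$. Since $d_0Q_{00}\ne0$, there are $\xi\in(0,1)$ and $h$ with $\|h\|_\infty\le1$ such that
\begin{equation}\label{choice}
d_\xi Q_{\xi\xi}h\ne0.
\end{equation}
Let $\kappa^i(u,a)$ be $0$ if $a^i$ is allowed at $u$, and $1$ otherwise. Put
\[
U(u,a)=\kappa^2-\kappa^1+\ind_{\{u=s\}}(1-\kappa^1)(1-\kappa^2)(a^1-\xi)(a^2-\xi),
\]
where the last term is zero unless $u=s$ and both actions are allowed. For $\varepsilon>0$ take, in the sense of \eqref{shape},
\[
r^1=-r^2=U+\varepsilon\rho h,\qquad r^k=-\kappa^k\quad(k\ge3).
\]
These rewards are admissible. Suppose that they have a stationary BNE for every $\varepsilon>0$.

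Each player $k\ge3$ can guarantee $0$, so he follows $\pi$. Each matrix game $U(u,\cdot)$ has value $0$ and unique optimal strategies. These use only allowed actions, and at $s$ they give action $1$ probability $\xi$. By playing them, each of the players 1 and 2 guarantees a value of at least $-\varepsilon$. So the equilibrium value satisfies $\|v^1\|_\infty\le\varepsilon$.

By \eqref{opt}, the equilibrium actions at $u$ form a saddle point of a matrix within $2\varepsilon$ of $U(u,\cdot)$. As $\varepsilon\to0$ they converge to the optimal strategies of $U(u,\cdot)$, against which a disallowed action loses $1$. For small $\varepsilon$ the BNE is therefore an allowed profile $(x,y)$ with $0<x,y<1$. Indifference of player 1 gives $d_yv^1=\xi-y$, so $|y-\xi|\le2\varepsilon$. Similarly $|x-\xi|\le2\varepsilon$. The rational function
\[
\rho\longmapsto\varepsilon^{-1}d_yv^1=d_yG_{xy}\big[\varepsilon^{-1}(x-\xi)(y-\xi)e_s+\rho h\big]
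\]
is constant for small $\rho$, and hence on $(0,\infty)$. Its pointwise limit as $\varepsilon\to0$ is $\rho\,d_\xi G_{\xi\xi}h$, which is then constant as well. For large $\rho$ this limit equals $d_\xi h+\rho^{-1}d_\xi Q_{\xi\xi}h+O(\rho^{-2})$. This contradicts \eqref{choice}.

\smallskip
\noindent\textbf{Case II:} All free nodes at $s$ are terminal, and the free node $(s,1)$ is not inert. Then there are $h$, an action $b$, and $c_0,c_1\in A^{-1}(s)$ such that $b$ maximizes $p(s,\cdot,c_0)h$ but not $p(s,\cdot,c_1)h$. Changing one coordinate at a time, we may assume that $c_0$ and $c_1$ differ only for player 2. Label his two actions $0$ and $1$. The node $(s,2)$ is free, since otherwise $p(s,\cdot,c_0)-p(s,\cdot,c_1)$ would be constant. So it is terminal.

At $u\neq s$ let $r^1(u,\cdot)=h(u)$, and let the other rewards vanish. At $s$ let
\[
r^1=\ind_{\{a^1=b\}},\quad r^2=\ind_{\{a^1=b,\,a^2=1\}}+\ind_{\{a^1\ne b,\,a^2=0\}},\quad r^k=-\ind_{\{a^k\ne c_0^k\}}\ \ (k\ge3).
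\]
These rewards are admissible. In a stationary BNE, each player $k\ge3$ plays $c_0^k$ at $s$. By Lemma \ref{basic}(ii), player 2 maximizes his immediate reward at $s$, so he uses only actions $0$ and $1$. Let $y$ be the probability of $1$, and let $c_y$ be the resulting mixed action of players $2,\dots,N$. By the same lemma, player 1 maximizes $\ind_{\{a^1=b\}}+\rho^{-1}p(s,a^1,c_y)h$.

If $b$ maximizes $p(s,\cdot,c_y)h$, he plays $b$ surely. Then $y=1$, which contradicts the choice of $c_1$. Otherwise, since $\rho$ can be taken arbitrarily small, he never plays $b$. Then $y=0$, which contradicts the choice of $c_0$.
\end{proof}

For the rest of the necessity proof we may therefore assume the following.

\medskip
\noindent\textbf{H}. At each state with at least two free nodes, all free nodes are inert.

\medskip
\noindent
In every form, $p(s,\cdot)$ is the sum of one function for each additive node at $s$ and one function of the actions at the free nodes. So, under \textbf{H}, $p(s,\cdot)$ is separable for the owner of each non-terminal node at $s$.

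\subsubsection{Necessity: extending a counterexample}
A \emph{subform} is obtained by deleting actions, leaving each action set nonempty and keeping the types of the remaining nodes. The remaining actions are called allowed. For an action profile $a$, let $\bar a$ be obtained by replacing each deleted action with a fixed allowed action of the same player at the same state. If $r$ is admissible for the subform, then $(u,a)\mapsto r(u,\bar a)$ is admissible for the original form.

Let $V^i(f^{-i})$ be the optimal value vector of player $i$ against $f^{-i}$. Call a game \emph{tame} if $\osc V^i(f^{-i})$ is bounded uniformly over all $i$, all stationary $f$, and all $\rho\in(0,1]$.

\begin{lemma}\label{transfer}
If a subform of $\F$ has admissible rewards that give a tame game without a stationary BNE, then $\F$ is not solvable.
\end{lemma}

\begin{proof}
Let $r$ be these rewards. Let $\kappa^i(u,a)$ indicate that $a^i$ is a deleted action, and put $\kappa=\sum_i\kappa^i$. We fine a player for using a deleted action, and pay part of the fine to the others:
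\[
R^i(u,a)=r^i(u,\bar a)-NM\kappa^i(u,a)+M\sum_{j\ne i}\kappa^j(u,a).
\]
These rewards are admissible for $\F$, and $\sum_iR^i(u,a)=\sum_ir^i(u,\bar a)-M\kappa(u,a)$.

Let $f$ be an equilibrium for $R$ at some $\rho\le1$, and let $\bar f$ be its image under $a\mapsto\bar a$. Let $V^i=V^i(\bar f^{-i})$ be computed in the subform, and let $g^i$ be a stationary strategy attaining it. By tameness there is a constant $L$, independent of $f$, $\rho$ and $M$, with
\[
|(q(u,a)-q(u,\bar a))V^i|\le L\kappa(u,a).
\]
Take $M>NL$. Under $g=(g^i,f^{-i})$ we have $\kappa^i=0$, and so
\[
R^i(g)+Q(g)V^i\ge\rho V^i+(M-L)\kappa(g)\ge\rho V^i.
\]
By \eqref{compare} and the equilibrium property, $v^i(f)\ge v^i(g)\ge V^i$. On the other hand, the optimality equations give $r^i(\bar f)+Q(\bar f)V^i\le\rho V^i$. Summing over $i$ and using \eqref{compare} again, we get
\[
0\le\sum_i\big(v^i(f)-V^i\big)\le-(M-NL)\,G(f)\kappa(f).
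\]
Thus $\kappa(f)=0$. So $f$ uses only allowed actions, and it is an equilibrium of the subform game. A stationary BNE for $R$ would therefore be one for $r$.
\end{proof}

The second lemma removes states. Call $E\subseteq S$ a \emph{maximal class} if it is a recurrent class of some stationary profile $z$, and is not strictly contained in a recurrent class of any stationary profile. Assume \textbf{H}, and assume that $E$ contains a controlled state. Then $E\cap Z=\emptyset$. We claim that, for $u\in E$,
\begin{equation}\label{additive}
p(u,a)=p(u,z(u))+\sum_i\delta^i(u,a^i),\qquad\delta^i(u,b)=p(u,b,z^{-i}(u))-p(u,z(u)).
\end{equation}
It is enough to show that $p(u,\cdot)$ is a sum of functions of single actions. This is clear if $u$ has at most one free node. Otherwise the free nodes at $u$ are terminal. Start from a pure profile in the support of $z(u)$, whose transition vector has mass one on $E$. A change at a free node adds a vector that vanishes on $E$, by Lemma \ref{basic}(ii). The result is a probability vector, so the added vector is zero. Repeating this step shows that the summand of $p(u,\cdot)$ belonging to the free nodes is constant. This proves \eqref{additive}.

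Each $\delta^i(u,b)$ is nonnegative outside $E$. Call $b$ \emph{safe} if $\delta^i(u,b)$ vanishes outside $E$. By \eqref{additive}, an action profile at $u$ stays in $E$ surely if and only if all its actions are safe. The safe actions thus define a form $\F_E$ with state space $E$, and $z$ uses only safe actions on $E$.

\begin{lemma}\label{exit}
Assume \textbf{H}, and let $E$ be a maximal class containing a controlled state. If $\F_E$ is not solvable, then $\F$ is not solvable.
\end{lemma}

\begin{proof}
Let $\psi(u)$ be the largest probability with which the players together can reach $E$ from $u$, with $\psi=1$ on $E$. One stationary deterministic profile attains it from all states \cite[Section 7.2]{Puterman}. There is $\gamma>0$ such that
\begin{equation}\label{unsafe}
p(u,b,z^{-i}(u))\psi\le1-\gamma\qquad\text{for every unsafe }b\in A^i(u),\ u\in E.
\end{equation}
Indeed, suppose the left side equals $1$. Follow $z$ on $E$, except that $b$ is mixed in with probability $1/2$, and follow the maximizing profile outside $E$. This profile has a recurrent class strictly containing $E$, which is impossible.

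Let $r$ be admissible for $\F_E$ with no stationary BNE, scaled so that $|r^i|\le1$. Put $R^i(u,a)=1+\varepsilon r^i(u,\bar a)$ for $u\in E$, where $\bar a$ replaces the unsafe actions, and put $R^i=0$ outside $E$. Let $f$ be an equilibrium for $R$ at some $\rho\le\varepsilon\le1$. Put $\varphi=G(f)\ind_E$ and $\Phi=\max_E\varphi$. Then
\[
\Phi\ge\beta\ge\tfrac12,\qquad\varphi\le\Phi\psi,\qquad\|v^i(f)-\varphi\|_\infty\le\varepsilon\Phi.
\]
Below, the constants in $O(\cdot)$ depend only on $\F$, $E$ and $z$. By \eqref{additive}, the function \eqref{opt} at $u\in E$ equals, up to a constant,
\begin{equation}\label{approx}
b\longmapsto\delta^i(u,b)\varphi+O(\varepsilon\Phi).
\end{equation}
Since $\delta^i(u,z^i(u))=0$, the equilibrium condition gives $\delta^i(u,f^i(u))\varphi\ge-O(\varepsilon\Phi)$. Summing over $i$, we get
\[
q(u,z(u))\varphi\le q(u,f(u))\varphi+O(\varepsilon\Phi)=\rho\varphi(u)-1+O(\varepsilon\Phi)\le O(\varepsilon\Phi).
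\]
The left side has mean zero under the stationary distribution of $z$ on $E$, which is strictly positive. So its absolute value is $O(\varepsilon\Phi)$ on $E$. The kernel of the restriction of $Q(z)$ to $E$ consists of the constant vectors. Hence $\varphi=\Phi+O(\varepsilon\Phi)$ on $E$.

It follows that \eqref{approx} is $O(\varepsilon\Phi)$ at a safe action. At an unsafe action it is at most $-\gamma\Phi+O(\varepsilon\Phi)$, by \eqref{unsafe} and $\varphi\le\Phi\psi$. Fix $\varepsilon$ small. Then every stationary equilibrium with $\rho\le\varepsilon$ uses only safe actions on $E$. It restricts to an equilibrium of $\F_E$ for the rewards $1+\varepsilon r$, and hence for $r$. So $R$ has no stationary BNE.
\end{proof}

\subsubsection{Necessity: conflicts that arise through the transitions}
The two dependences in a conflict may be visible under different profiles. We first show that some conflict is visible under a single profile. Below, $\not\equiv0$ means not identically zero as a function of $\rho$.

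\begin{lemma}\label{twonode}
Assume that \textbf{H} holds and \textbf{B1} fails. After renumbering the players, $\F$ has a subform with exactly two nodes $n=(s,1)$ and $m=(t,2)$, each with actions $0$ and $1$, that has the following properties. If $x$ and $y$ are the probabilities of action $1$ at $n$ and $m$, then
\begin{equation}\label{two}
Q_{xy}=Q_{00}+x\,e_sd+y\,e_td',\qquad dG_{00}e_t\not\equiv0,
\end{equation}
for some row vectors $d,d'$. Moreover, $d'G_{00}e_s\not\equiv0$, or else $t=s$ and $m$ is free.
\end{lemma}

\begin{proof}
For a non-terminal node $l$ and a state $u$, write $l\acts u$ \emph{at} $\pi$ if $dG(\pi)e_u\not\equiv0$ for some $d\in D(l)$. Equivalently, $dQ(\pi)^ke_u\ne0$ for some $d\in D(l)$ and $k\ge0$. Write $l\acts l'$ when this holds for the state of the node $l'$. A \emph{chain} is a sequence of non-terminal nodes joined by $\acts$, all at the same $\pi$.

We claim that if $n$ influences a controlled state $u$, then at every $\pi$ there is a chain $n=n_0\acts\cdots\acts n_k\acts u$. By Lemma \ref{basic}(ii), $n$ is not terminal. Let $X$ consist of $n$ and the nodes reached from it by chains. Let $Y$ be spanned by the spaces $D(l)Q(\pi)^j$ with $l\in X$ and $j\ge0$, together with the spaces $D(l)$ of all terminal nodes. If a vector of $Y$ is nonzero at a controlled state $u'$, then $l\acts u'$ for some $l\in X$, by Lemma \ref{basic}(ii). So every node at $u'$ is terminal or lies in $X$. Thus $Y$ has the properties in Lemma \ref{basic}(i), and $W(n)\subseteq Y$. The claim follows on taking $u'=u$.

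Next, suppose $l\acts u$ at $\pi$. By separability, $D(l)$ is spanned by the changes in the transition vector caused by switching $\pi$ at $l$ alone. So some such switch, leading to a profile $\pi'$, has a change $d_l$ with $d_lG(\pi)e_u\not\equiv0$. The last identity in \eqref{rankone} gives two rules for this switch.
\begin{enumerate}
\item[(R1)] If $l'\acts l$ but not $l'\acts u$ at $\pi$, then $l'\acts u$ at $\pi'$.
\item[(R2)] If $l'\acts u'$ at $\pi$ but not at $\pi'$, then $l'\acts l$ and $l\acts u'$ at $\pi$.
\end{enumerate}

Take a conflict that violates \textbf{B1}. By \textbf{H}, it does not consist of two free nodes at one state. This leaves two cases.

\noindent\textbf{Case I:} Its nodes $n$ and $m$ share a state $s$, the node $m$ is free, and $n$ influences $s$. Then $s$ is controlled. Choose $\pi$ and a chain $n=n_0\acts\cdots\acts n_k\acts s$ with $k$ least. Suppose $k\ge1$. By minimality, $n_{k-1}\acts s$ fails, and $n_j\acts n_k$ fails for $j\le k-2$. Make the above switch with $l=n_k$ and $u=s$. By (R1) and (R2), $n_0\acts\cdots\acts n_{k-1}\acts s$ at $\pi'$, a contradiction. So $n\acts s$ at $\pi$.

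\noindent\textbf{Case II:} Each of its nodes influences the state of the other. Both states are then controlled. By the claim there is a closed chain $n_1\acts\cdots\acts n_k\acts n_1$ with at least two owners. Choose $\pi$ and such a chain with $k$ least. Suppose $k\ge3$. Rotate the chain so that $n_1,\dots,n_{k-1}$ still have at least two owners. By minimality, $n_{k-1}\acts n_1$ fails. Make the above switch with $l=n_k$ and $u$ the state of $n_1$. By (R1), $n_{k-1}\acts n_1$ at $\pi'$.

If a link $n_j\acts n_{j+1}$ with $1\le j\le k-2$ were lost, (R2) would give the closed chains $(n_k,n_1,\dots,n_j)$ and $(n_k,n_{j+1},\dots,n_{k-1})$ at $\pi$. Both have length less than $k$, and one of them has at least two owners. So no such link is lost. But then $(n_1,\dots,n_{k-1})$ is a closed chain at $\pi'$, a contradiction. Hence $k=2$, and we take $n=n_1$ and $m=n_2$.

In both cases let $s$ and $t$ be the states of $n$ and $m$. Keep the actions of $\pi$, labelled $0$ at $n$ and $m$. At $n$ also keep an action whose change $d$ satisfies $dG(\pi)e_t\not\equiv0$. At $m$ also keep any other action in Case I, and an action whose change $d'$ satisfies $d'G(\pi)e_s\not\equiv0$ in Case II. The formula for $Q_{xy}$ holds even when $s=t$, because $p(s,\cdot)$ is separable for player 1.
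\end{proof}

\begin{proposition}\label{dynamic}
If \textbf{H} holds and \textbf{B1} fails, then $\F$ is not solvable.
\end{proposition}

\begin{proof}
Take the subform of Lemma \ref{twonode}. By \eqref{rankone}, changing $x$ or $y$ multiplies each of $dG_{xy}e_t$ and $d'G_{xy}e_s$ by a positive number. So their signs for small $\rho$ do not depend on $(x,y)$. In particular, the properties in the lemma survive an exchange of the labels $0$ and $1$ at either node.

\smallskip
\noindent\textbf{The rewards.} We first construct rewards without a stationary BNE, for any labelling. In the sense of \eqref{shape}, let
\[
r^1(u,a)=(\rho-a^2)\ind_{\{u=t\}},\qquad r^k=0\quad(k\ge3).
\]
The advantage of action $1$ over action $0$ at $n$ in \eqref{opt} is $(\rho-y)\,dG_{xy}e_t$. For small $\rho$ it is nonzero, and its signs for $y=0$ and for $y>0$ are opposite. So there is a bijection $\omega$ of $\{0,1\}$ such that every stationary BNE has $x=\omega(\ind_{\{y>0\}})$. Let $\sigma$ be the bijection of $\{0,1\}$ for which $\omega\circ\sigma$ has no fixed point.

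If $d'G_{00}e_s\not\equiv0$, let
\begin{equation}\label{r2a}
r^2(u,a)=\pm(\rho-a^1)\ind_{\{u=s\}}.
\end{equation}
The advantage at $m$ is $\pm(\rho-x)\,d'G_{xy}e_s$. Choose the sign so that $\sigma(x)$ is the unique best response to each $x\in\{0,1\}$ for small $\rho$. If $d'G_{00}e_s\equiv0$, then $t=s$ and $m$ is free, and we let
\begin{equation}\label{r2b}
r^2(u,a)=-\ind_{\{u=s,\ a^2\ne\sigma(a^1)\}}.
\end{equation}
Then $d'v^2=0$, so player 2 maximizes his immediate reward. Again $\sigma(x)$ is his unique best response to $x\in\{0,1\}$. The rewards are admissible. A stationary BNE would satisfy $x=\omega(\sigma(x))$, so there is none.

\smallskip
It remains to obtain tameness. We have $v^1=(\rho-y)G_{xy}e_t$. The optimal value of player 2 is, for some $y$, equal to $\pm(\rho-x)G_{xy}e_s$ under \eqref{r2a} and to $-\min(x,1-x)G_{xy}e_s$ under \eqref{r2b}. Since $\rho G_{xy}$ is stochastic, it is enough to find a constant $L$ such that
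\begin{equation}\label{tame}
x\,\osc(G_{xy}e_s)\le L\quad\text{and}\quad\osc V^1(y)\le L\qquad\text{for all }x,y\in[0,1],\ \rho\le1.
\end{equation}
Let $T$ be the communicating class of $s$ under $x=y=\frac12$. If $s\ne t$, then $dG_{00}e_t\not\equiv0$ and $d'G_{00}e_s\not\equiv0$ show that each of $s,t$ is reachable from the other. So $t\in T$.

\smallskip
\noindent\textbf{Case I:} $T$ is transient. We choose the labels so that, for some $\gamma>0$,
\begin{equation}\label{escape}
\Pr\nolimits_{xy}(\text{no return to }s\mid\text{start at }s)\ge\gamma x,\qquad
\Pr\nolimits_{1y}(\text{no return to }t\mid\text{start at }t)\ge\gamma y.
\end{equation}

Suppose $s\ne t$. Take a path from $s$ that leaves $T$, and keep its part from the last visit to $\{s,t\}$. The two nodes play symmetric roles in Lemma \ref{twonode}, so we may assume that this part starts at $s$. Give the label $1$ to an action at $n$ under which its first step is possible. Also take a simple path from $t$ to $s$, and give the label $1$ to an action at $m$ under which its first step is possible. These paths prove \eqref{escape}.

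Suppose $s=t$. Let $\eta(u)$ be the probability of reaching $s$ from $u$, with $\eta(s)=1$. It does not depend on $(x,y)$. The probability of no return to $s$ is therefore affine in $(x,y)$. After relabelling it equals $\ell_0+\ell_1x+\ell_2y$, with nonnegative coefficients that are not all zero. If $\ell_0+\ell_1=0$, then $d'\eta=-\ell_2\ne0$. Since $G_{00}e_s/(e_s^TG_{00}e_s)\to\eta$ as $\rho\to0$, this gives $d'G_{00}e_s\not\equiv0$, and we may exchange the two nodes. So we may assume $\gamma=\ell_0+\ell_1>0$, and \eqref{escape} holds.

Each entry of $G_{xy}e_s$ is at most the expected number of visits to $s$ starting from $s$, and similarly for $t$. So \eqref{escape} gives $0\le xG_{xy}e_s\le1/\gamma$ and $0\le yG_{1y}e_t\le1/\gamma$. Player 1 never gets more than $1$, and he gets at least $-1/\gamma$ with $x=1$. Thus \eqref{tame} holds, and Lemma \ref{transfer} applies.

\smallskip
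\noindent\textbf{Case II:} $T$ is recurrent. Let $E\supseteq T$ be a maximal class. It contains the controlled state $s$. The allowed actions on $T$ are safe, because $T$ is closed under them. At each state of $E\setminus T$ choose anew one safe action profile that, with positive probability, shortens the distance to $T$ in the transition graph of $z$. We obtain a subform of $\F_E$ with the same two nodes, in which every state leads to $\{s,t\}$. The functions $dG_{xy}e_t$ and $d'G_{xy}e_s$ involve only $T$, so they are unchanged. We use the above rewards on this subform.

Let $g=G_{xy}e_s$, whose largest entry is $g(s)$, and put $\chi(u)=g(s)-g(u)\ge0$. Then $\chi(s)=0$ and $Q_{xy}\chi=e_s-\rho g$, so
\begin{equation}\label{chi}
-1\le Q_{xy}\chi\le e_s.
\end{equation}
Let $\tau$ be the hitting time of $\{s,t\}$. Its mean is finite and does not depend on $(x,y)$. The left inequality in \eqref{chi} and optional stopping give $\chi(u)\le\chi(t)+\mathbb E_u\tau$. If $s=t$, this bounds $\osc g$.

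If $s\ne t$, take a simple path from $s$ to $t$, and give the label $1$ to an action at $n$ under which its first step is possible. The path has probability at least $\gamma x$ for some constant $\gamma>0$. The right inequality in \eqref{chi} says that the mean of $\chi$ after one step is at most $1$ from $s$, and at most $\chi(u)$ from $u\neq s$. Applying this along the path gives $\gamma x\chi(t)\le1$. Hence $x\osc(G_{xy}e_s)$ is bounded. With the symmetric choice of label at $m$, so is $y\osc(G_{xy}e_t)$.

This proves \eqref{tame}. By Lemma \ref{transfer}, $\F_E$ is not solvable. By Lemma \ref{exit}, neither is $\F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Propositions \ref{suff}, \ref{static} and \ref{dynamic}.

In (b), sufficiency is Proposition \ref{suff}. Suppose \textbf{B2} fails. If \textbf{B1} fails too, apply (a). Otherwise Lemma \ref{components} gives two inert free nodes $(s,1)$ and $(s,2)$. Mark one action at each. At $s$ let $r^1=-r^2$ be $1$ if both or neither of the marked actions are played, and $-1$ otherwise. Let all other rewards vanish. By Lemma \ref{basic}(ii), both players maximize their immediate reward at $s$ in any equilibrium. So no deterministic profile is an equilibrium. Thus in either case some admissible rewards have no stationary deterministic BNE.

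For these rewards there is also no stationary deterministic equilibrium at any sufficiently small $\rho$. Indeed, there are finitely many deterministic profiles, and for each one the conditions \eqref{opt} are finitely many inequalities between rational functions of $\rho$. This completes (b).

For (c), Lemma \ref{basic}(i) computes $W(n)$ by linear algebra with at most $|S|$ increases of dimension. For any fixed $\pi$, the node $n$ is terminal if and only if $D(n)Q(\pi)=0$ and the vectors of $D(n)$ vanish at the controlled states. A terminal node fails to be inert if and only if, for some $b,b',c,c'$, the linear system
\[
p(s,b,c)h\ge p(s,b'',c)h\ \ \text{for all }b'',\qquad p(s,b',c')h\ge p(s,b,c')h+1
\]
has a solution $h$. The number of these systems is polynomial in the size of the table.
\end{proof}

\subsubsection{Single controller games and games with several controllers}
The first corollary extends the SC-AR theorem, which is the case $N=2$, $K=1$, $\lambda=0$.

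\begin{corollary}\label{blocks}
Let $p(s,a)=(1-\lambda)p_0(s,a)+\lambda\nu$, where $0\le\lambda<1$, $p_0$ is a transition law, and $\nu$ is a fixed distribution. Let $S_1,\dots,S_K$ be a partition of $S$ such that $p_0$ never leads from $S_k$ to $S_j$ with $j<k$. Suppose that on each $S_k$ the law $p_0$ depends only on the action of one player $i_k$, and that $r^i(s,\cdot)$ is separable for $i$ whenever $s\in S_k$ and $i\ne i_k$. Then the game has a stationary deterministic BNE.
\end{corollary}

\begin{proof}
On $S_k$, declare the nodes of $i_k$ free and the other nodes additive. The additive nodes depend on no node. The row vectors with sum zero that are supported on $S_k\cup\dots\cup S_K$ form a space invariant under every $P(\pi)$. So no node depends on a node in an earlier block, and \textbf{B2} holds.
\end{proof}

For example, let $S=\{1,\dots,N+1\}$, $\nu=e_1^T$ and $\lambda>0$. Under $p_0$, let player $i$ choose at state $i\le N$ whether to advance to $i+1$ with probability $1/3$ or $2/3$, and let the state remain unchanged in all other cases. Every profile gives an irreducible chain, and all $N$ players control it. The corollary applies with $S_k=\{k\}$.

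Next we find exactly where additivity is needed in a single controller game.

\begin{corollary}\label{single}
Let $N=2$, let $p$ be independent of $a^1$, and let all nodes of player 2 be free. The form is solvable if and only if, at each state where player 1 has a free node, player 2 has a terminal node or no node. If $Z=\emptyset$, it is solvable if and only if every node of player 1 at a controlled state is additive.
\end{corollary}

\begin{proof}
The nodes of player 1 have $D(n)=0$. So the conflicts are the pairs of nodes $(s,1),(s,2)$ with $(s,1)$ free. A terminal node of player 2 is inert, because $p$ does not depend on $a^1$. If $Z=\emptyset$, a node is terminal exactly when $D(n)=0$, by Lemma \ref{basic}(ii).
\end{proof}

The transition law of the counterexample in \cite{SH} has $Z=\emptyset$. So has every irreducible law with a controlled state. Finally, if control reaches all states, the SC-AR structure is necessary at the controlled states.

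\begin{corollary}\label{full}
Suppose that every node with $D(n)\ne0$ influences every state. This holds, for instance, if each nonzero $D(n)$ contains a vector with no zero entry. Then the form is solvable if and only if one player owns all nodes with $D(n)\ne0$, and all nodes of the other players at controlled states are additive.
\end{corollary}

\begin{proof}
A node $n$ with $D(n)\neq0$ influences its own state, so it is not inert. It is in conflict with every such node of another player, and with every other free node at its state. So the stated conditions follow from \textbf{B1}. Conversely, under these conditions every conflict consists of two nodes at an uncontrolled state, and these are inert.
\end{proof}

\section{Continuous time stochastic games}\label{CT}
We use the model of \cite{Neyman,SH}, with $N$ players. The transition law is replaced by row vectors $\mu(s,a)$ of transition rates, which have sum zero and are nonnegative off $s$. The number $r^i(s,a)$ is now a reward rate. A stationary profile $f$ has a rate matrix $Q_\mu(f)$, and its value at the discount rate $\alpha>0$ is $(\alpha I-Q_\mu(f))^{-1}r^i(f)$. It is a BNE if it is an equilibrium for all sufficiently small $\alpha>0$.

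Forms, admissible rewards, conflicts and inert nodes are defined as in Definitions \ref{form}--\ref{inert}, with $\mu$ in place of $p$ and $Q_\mu$ in place of $Q$. Here $W(n)$ is the smallest subspace that contains $D(n)$ and is invariant under all $Q_\mu(\pi)$.

\begin{theorem}\label{cont}
A finite $N$-player continuous time form has a stationary BNE for all admissible rewards if and only if \textbf{B1} holds. It has a stationary deterministic BNE for all admissible rewards if and only if \textbf{B2} holds. Both conditions can be checked in polynomial time from a table of rational rates.
\end{theorem}

\begin{proof}
We use uniformization \cite{Serfozo}, as in \cite{SH}. Choose $\Lambda>0$ at least as large as every total jump rate, and put $p(s,a)=e_s^T+\mu(s,a)/\Lambda$. This defines a discrete time form with $Q(f)=Q_\mu(f)/\Lambda$. It has the same admissible rewards, the same spaces $D(n)$ and $W(n)$, and the same inert nodes. With $\rho=\alpha/\Lambda$,
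\[
(\alpha I-Q_\mu(f))^{-1}r^i(f)=\Lambda^{-1}G(f)r^i(f).
\]
So the two games have the same stationary BNE for all rewards, and Theorem \ref{main} applies.
\end{proof}

A continuous time SC-AR form has no conflict, so the existence theorem of \cite{SH} is a special case. Corollaries \ref{single} and \ref{full} carry over by the same uniformization.

\section{Conclusions}\label{Concl}
We have characterized the finite forms that have a stationary BNE, or a stationary deterministic BNE, for all admissible rewards. The conditions are the same in discrete and continuous time, and they can be checked in polynomial time. A single controller is not required. What must be excluded is mutual dependence between decisions of different players, except between inert decisions when randomization is allowed.

The characterization concerns all admissible rewards at once, so a particular game on a form that is not solvable may still have a BNE. It also requires the transitions to be separable at the additive nodes, as they are in SC-AR games. If only the reward is separable at some node, declaring that node free gives a sufficient condition. We leave the exact condition for that case open.

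\end{document}
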